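# Direct Effects given a Cyclic Summary Causal Graph with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Key words:** *causality, time series, summary causal graphs, hidden confounding, direct effects, instrumental variables*

**Contents.** 1 Introduction · 2 Problem setup · 3 Existing criteria and limitations · 4 Direct effect in a confounded SCG · 5 Conclusion · Bibliography · A Appendix

## 1 Introduction

In a linear structural causal model (SCM), the direct effect of one variable on another is a coefficient of a structural equation (Pearl, 2000). Comparing these coefficients before and after a failure locates its root cause (Assaad et al., 2023). For time series, prior knowledge often amounts to a summary causal graph (SCG), which records which series act on which, omits the lags, and may be cyclic.

Ferreira (2023, Theorem 1), later published as Ferreira and Assaad (2024a), determined when a direct effect can be identified from an SCG. That theorem has two limits. It assumes that there is no hidden confounding. Moreover, its negative half shows that no single-door adjustment set suits all compatible models, which does not exclude other methods of identification.

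This paper addresses both limits. We allow hidden confounding at any lag and prune the SCG by three rules, which leave a set of series that we call the *core* of the outcome.

- **Identification by any method (Theorem 1).** In every SCG, a simple condition on the core implies that the direct effect is identifiable, with no faithfulness or genericity assumption. The condition is also necessary whenever the core is connected by its bidirected edges, subject to a condition on the maximal lag if some edges are known to be lagged. This covers arbitrary cycles and confounding when the instantaneous order is known. It also covers an unknown order when confounding is not excluded along cycles.
- **Identification by adjustment (Theorem 2).** In every SCG with hidden confounding and no lag information, a single-door set exists if and only if the same condition holds on the set of ancestors of the outcome. Ferreira's theorem is the case without confounding.

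Both conditions can be checked in polynomial time. The first is strictly weaker than the second, even without confounding. Section 4.3 describes the graphs for which we do not obtain a converse in Theorem 1.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 states the results, whose proofs are in the Appendix.

## 2 Problem setup

### 2.1 Time series and their representations

Let $\mathcal V$ be a set of $n$ observed series, $V_t$ the vector of their values at time $t$, and $\gamma_{max}\ge1$ an upper bound on the lags. We write $z$ for the lag operator, $[z^k]f$ for the $k$-th Taylor coefficient of $f$ at $0$, and $F^*(z)=F(1/z)^\top$. Row $w$ of a matrix $A$ is $A_w$, and $e_w$ is the unit row vector.

**Definition 1 (Linear dynamic SCM with hidden confounding).** A *model* is a system
$$A(z)V_t=\xi_t,\qquad A=I-B,\qquad B(z)=\sum_{k=0}^{\gamma_{max}}B_kz^k,$$
such that:

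1. the directed graph of $B_0$ is acyclic;
2. $\det A(z)\ne0$ for $|z|\le1$;
3. $\xi$ is centered and stationary, and its spectrum $\Phi(z)=\sum_kE[\xi_t\xi_{t-k}^\top]z^k$ is rational, and finite and positive definite on $|z|=1$.

We observe the stationary solution, whose spectrum is $\Sigma=A^{-1}\Phi(A^{-1})^*$. The *full-time causal graph* (FTCG) has an edge $v_{t-k}\to w_t$ when $(B_k)_{wv}\ne0$, and a bidirected edge between two distinct vertices when their noises are correlated.

**Definition 2 (SCG and compatibility).** An *SCG* $\mathcal G$ on $\mathcal V$ has directed and bidirected edges, and both kinds may be loops. Each directed edge $v\to w$ is *certain* or *optional*, and has a minimal lag $\ell_{vw}\in\{0,1\}$, with $\ell_{vv}=1$. A model is *compatible* with $\mathcal G$ if:

1. $B_{wv}=0$ when $v\to w$ is absent, and $B_{wv}\neq0$ when it is certain;
2. $z^{\ell_{vw}}$ divides $B_{wv}$ for every edge $v\to w$;
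3. $\Phi_{vw}=0$ for $v\ne w$ unless $v\leftrightarrow w$, and $\Phi_{vv}$ is constant unless $v\leftrightarrow v$.

The SCG is *plain* if $\ell_{vw}=0$ whenever $v\ne w$.

A bidirected edge thus means that confounding is not excluded. The graphs of Ferreira (2023) are the plain SCGs with no bidirected edge in which every edge is certain.

### 2.2 Identifiability and adjustment

Throughout, we fix an edge $X\to Y$ with $X\neq Y$ and a lag $\ell_{XY}\le\gamma\le\gamma_{max}$. The direct effect of $X_{t-\gamma}$ on $Y_t$ is $\alpha=[z^\gamma]B_{YX}$.

**Definition 3 (Identifiability).** The effect $\alpha$ is *identifiable* from $\mathcal G$ if any two compatible models with the same observed distribution have the same $\alpha$.

**Definition 4 (Single-door set).** A possibly infinite set $Z$ of instants other than $X_{t-\gamma}$ and $Y_t$ is a *single-door set* for $\mathcal G$ if, in the FTCG of every compatible model:

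- $Z$ contains no descendant of $Y_t$, and
- $Z$ blocks every path from $X_{t-\gamma}$ to $Y_t$ other than the edge $X_{t-\gamma}\to Y_t$.

## 3 Existing criteria and limitations

### 3.1 Criteria for time series

Under hidden confounding, the closest result is Theorem 9 of Ferreira and Assaad (2024b). It identifies nonparametric controlled direct effects when $Y$ lies on no cycle other than a self-loop and has no bidirected edge to any of its ancestors. In the presence of confounding this condition is only sufficient, as is the front-door criterion of Assaad (2024) for total effects. Loranchet and Assaad (2025) go beyond adjustment, but require faithfulness and no confounding.

Reiter et al. (2024) and Hochsprung et al. (2025) allow confounding and give sufficient conditions for *generic* identifiability, which tolerates exceptional parameter values. Definition 3 tolerates none.

### 3.2 Criteria for a known graph

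For static acyclic models whose coefficients may vanish, Drton et al. (2011) showed that the whole parametrization is injective exactly when no induced subgraph on at least two vertices has both a spanning converging tree and a connected bidirected part. This is the obstruction found by Shpitser and Pearl (2006) in the nonparametric case. Yao and Evans (2022) studied identification by regression in such models. Boushehrian et al. (2026) characterized the identifiable nonzero coefficients of a known cyclic graph with independent non-Gaussian noise.

Several of our ingredients come from this literature.

- Rules R1 and R2 below follow the ancestor and district reductions of Tian and Pearl (2002). Merging districts along cycles follows Forré and Mooij (2019).
- Rule R3 is a classical exclusion restriction, iterated as in zero forcing (AIM Work Group, 2008). Van Waarde et al. (2020) use a related process for dynamical networks with known excitation signals.
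- Spectral factorization is a standard tool for network identifiability (Weerts et al., 2018).
- Our counterexamples extend the tree and Laplacian construction of Drton et al. (2011).

Our contribution is to show that these rules together are complete for a single coefficient, with unknown lags, feedback and stationarity. The main difficulty lies in the counterexamples. They cannot delete a certain edge, exceed $\gamma_{max}$, or give memory to a noise declared white.

## 4 Direct effect in a confounded SCG

### 4.1 Identifiability result

We state the intermediate lemmas first and prove them in Section A.3. The subgraph induced by $C$ is written $\mathcal G[C]$.

**Definition 5 (Core).** Let $Y\in C\subseteq\mathcal V$. The *blocks* of $C$ are the strongly connected components of the graph on $C$ formed by the directed edges with $\ell=0$. Consider three rules.

- **R1.** Keep only the vertices that have a directed path to $Y$ in $\mathcal G[C]$.
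- **R2.** Keep only the vertices connected to $Y$ by steps that either follow a bidirected edge of $\mathcal G[C]$ or stay within a block.
- **R3.** If some $v\notin C$ has exactly one child $w$ in $C$, with $w\ne Y$ and $v\to w$ certain, delete $w$.

The *core* of $Y$ is obtained from $\mathcal V$ by applying these rules until none deletes a vertex.

**Lemma 1.** *The core does not depend on the order of the rules. It can be computed in time $O(n(n+m))$, where $m$ is the number of edges.*

**Definition 6 (Isolation).** Let $C\ni Y$ be unchanged by R1. The *weight* of a directed path or cycle is the sum of its minimal lags. Define:

- $S$, the block of $Y$;
- $D$, the set of vertices joined to $S$ by a bidirected walk of positive length in $\mathcal G[C]$;
- $d(w)$ for $w\in C\setminus\{Y\}$, the least weight of a directed path from $w$ to $Y$ in $\mathcal G[C]$;
- $d(Y)$, the maximum of $1$ and the least weight of a directed cycle through $Y$ in $\mathcal G[C]$, or $\infty$ if there is no such cycle.

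The set $C$ *isolates* $\alpha$ if:

- **(a)** $X\notin D$, and $X\notin S$ when $\gamma=0$; and
- **(b)** $\ell_{Xw}+d(w)>\gamma$ for every child $w$ of $X$ in $(S\setminus\{Y\})\cup D$.

Let $\mathcal R$ be the ring of real rational functions with no pole in $|z|\le1$. For a model, set
$$L(C)=\Big\{\sum_{w\in C}m_wA_w:\ m_w\in\mathcal R\Big\}.$$
These are the filters obtained by mixing the equations of the series in $C$. Each pruning step removes some equations from the mixture.

**Lemma 2.** *If $C$ is obtained from $\mathcal V$ by rules R1–R3, then all compatible models with the same spectrum $\Sigma$ have the same $L(C)$.*

Call a row vector $f=(f_w)_{w\in C}$ of power series *admissible* if $z^{d(w)}$ divides $f_w$ for $w\ne Y$ and $z^{d(Y)}$ divides $f_Y-f_Y(0)$. Here $z^\infty=0$. The next lemma obtains $\alpha$ by least squares within $L(C)$.

**Lemma 3.** *Suppose that $C$ isolates $\alpha$. In any compatible model, the set*
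$$\mathcal F=\{r\in L(C):\ r_C\text{ is admissible and }r_S(0)=e_Y\}$$
*is nonempty. Along every sequence in $\mathcal F$ for which $\operatorname{Var}(r(z)V_t)$ tends to its infimum, $[z^\gamma]r_X$ tends to $-\alpha$.*

For the converse, we build a family of equations for $Y$ that all describe the same process. Write $C^\circ=C\setminus\{Y\}$.

**Lemma 4.** *Suppose that $C\ni Y$ is connected by the bidirected edges of $\mathcal G[C]$, and that there is at least one such edge. Take integers $1\le k\le\gamma_{max}$ and $0\le\tau(w)\le\gamma_{max}$ for $w\in C^\circ$, a real $|\lambda|<1$, and a polynomial matrix $A^0$ invertible on $|z|\le1$. Put*
$$J=A^0_Y,\qquad R=\sum_{w\in C^\circ}z^{\tau(w)}A^0_w.$$
*For $|g|<1$, let $A^g$ be $A^0$ with row $Y$ replaced by*
$$A^g_Y=(1+g\lambda z^k)J+gR.\tag{1}$$
*Then $A^g$ is invertible on $|z|\le1$. Moreover, there is a stationary Gaussian process $V$, the same for all $g$, such that each $\xi^g=A^gV$ satisfies condition 3 of Definitions 1 and 2. The covariances of $\xi^g$ vanish beyond lag $\gamma_{max}$.*

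**Lemma 5.** *Suppose that $\mathcal G$ is plain or that $\gamma_{max}\ge\gamma+n$. Let $C\ni Y$ be unchanged by R1 and R3 and connected by its bidirected edges. If $C$ does not isolate $\alpha$, there is a continuum of compatible Gaussian models with the same observed distribution and distinct values of $\alpha$.*

Lemmas 2 and 3 give the positive half of the main theorem, and Lemma 5 gives the negative half.

**Theorem 1.** *Let $\mathcal G$ be an SCG, possibly with cycles and hidden confounding, and let $C$ be the core of $Y$.*

1. *If $C$ isolates $\alpha$, then $\alpha$ is identifiable, and it is determined by the spectrum alone.*
2. *Suppose that $C$ is connected by its bidirected edges, and that $\mathcal G$ is plain or $\gamma_{max}\ge\gamma+n$. Then $\alpha$ is identifiable if and only if $C$ isolates it. This remains true if the noise is known to be Gaussian and uncorrelated beyond lag $\gamma_{max}$.*

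The connectivity hypothesis is automatic in the following class of graphs.

**Corollary 1.** *Suppose that every edge lying on a directed cycle of weight $0$ has its endpoints joined by a bidirected edge, and that $\mathcal G$ is plain or $\gamma_{max}\ge\gamma+n$. Then $\alpha$ is identifiable if and only if the core $C$ isolates it.*

*For such a graph that is plain, this means that either $C=\{Y\}$ and $Y\leftrightarrow Y$ is absent, or all of the following hold:*

- *$X\notin C$;*
- *$Y$ is the only child of $X$ in $C$;*
- *$\gamma=0$, or $Y$ lies on no directed cycle of $\mathcal G[C]$.*

With arbitrary further confounding, the corollary settles:

- all plain SCGs whose only cycles are self-loops;
- all plain SCGs in which confounding is not excluded along cycles;
- all SCGs in which instantaneous effects are absent or follow a known order, when $\gamma_{max}\ge\gamma+n$ or no bound on the lags is known.

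It also has a static consequence, which extends Theorem 2 of Drton et al. (2011) to a single coefficient and to edges known to be nonzero.

**Corollary 2.** *Consider static linear models on an acyclic mixed graph without loops. Let the noise covariance be any positive definite matrix allowed by the bidirected edges, and let certain edges have nonzero coefficients. The coefficient of $X\to Y$ is identifiable at every parameter value if and only if $X$ is outside the core of $Y$ and has no child in it other than $Y$.*

### 4.2 Finding adjustment sets

Adjustment corresponds exactly to stopping the pruning after one application of R1.

**Theorem 2.** *Let $\mathcal G$ be any plain SCG. A single-door set exists if and only if $Ancestors(Y,\mathcal G)$ isolates $\alpha$.*

*In that case, compute $S$ and $D$ for this set, and let $N$ consist of the instants $v_s$ with $v\in Ancestors(Y,\mathcal G)$ and $s\le t$. Omit from $N$ the strict past of $Y$ if $Y$ lies on no directed cycle. Then*
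$$Z=N\setminus\big(\{w_t:w\in S\}\cup\{X_{t-\gamma}\}\big)$$
*is a single-door set. If $D=\emptyset$, so is its finite restriction to the times $s\ge t-\gamma_{max}$.*

Without bidirected edges, $D$ is empty. The condition then says that $Y$ is the only child of $X$ in the strongly connected component $S$ of $Y$, and that $X\notin S$ if $\gamma=0$. This is Theorem 1 of Ferreira (2023), expressed with children instead of paths.

When $C$ shrinks, $S$ and $D$ can only shrink and $d$ can only grow. Hence every effect covered by Theorem 2 is covered by Theorem 1. Section A.2 shows that the inclusion is strict.

### 4.3 Discussion towards completeness

Part 2 of Theorem 1 leaves out the cores whose connectivity depends on unconfounded cycles of weight $0$. Its hypothesis cannot simply be dropped.

Take the plain cycle $X\to Y\to W\to X$ with no other edge. The core is the whole graph, and it does not isolate the instantaneous effect of $X$ on $Y$. However, the inverse covariance of the innovations of $V$ is $A(0)^\top\Phi^{-1}A(0)$, whose entry for an edge $v\to w$ is $-(B_0)_{wv}/\Phi_{ww}$. The distribution therefore reveals the instantaneous edges, and a regression then gives $\alpha$.

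For such graphs we have the sufficient condition of Theorem 1. Lemma 5 also gives a necessary condition, by running the pruning with R2 restricted to bidirected steps. We do not close the gap between these two conditions.

Finally, a negative answer in Theorem 1 means that identification fails for some compatible distribution. The effect may still be generically identifiable.

## 5 Conclusion

One graphical condition governs linear direct effects in SCGs with hidden confounding. On the ancestors of the outcome, it characterizes single-door adjustment in every plain SCG. On the core, it guarantees identifiability in every SCG, and it is exact against all methods in the class of Corollary 1.

It would be useful to analyze the finite-sample behavior of the estimator suggested by Lemmas 2 and 3. Other natural extensions are confounding known to be instantaneous only, and minimal lags combined with a small $\gamma_{max}$.

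## A Appendix

### A.1 Graphical and spectral notions

Every vertex is its own ancestor. A self-loop counts as a directed cycle and makes a vertex its own child.

An interior vertex of a walk is a *collider* if both adjacent edges have an arrowhead at it. A walk is *active* given $Z$ if its colliders are ancestors of $Z$ and its other interior vertices are outside $Z$. Otherwise it is *blocked*. We use two standard facts about acyclic mixed graphs (see Richardson and Spirtes, 2002):

- an active walk between distinct vertices outside $Z$ can be shortened to an active path;
- every vertex of an active path is an ancestor of an endpoint or of $Z$.

We also use the rational spectral factorization theorem (Rozanov, 1967). Let $\Psi=\Psi^*$ be a real rational matrix that is finite and positive definite on $|z|=1$. Then $\Psi=WW^*$ for some $W$ invertible over $\mathcal R$, and $W$ is unique up to a constant orthogonal right factor. In particular, $W(0)$ can be chosen lower triangular.

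### A.2 Examples

All graphs below are plain, with certain edges.

**Example 1.** Take $I\to W\to X\to Y\to W$, with a self-loop on every vertex and a bidirected edge between any two of $W,X,Y$. Rule R2 deletes $I$. Rule R3 then deletes $W$ using $I$, and $X$ using $W$. The core is $\{Y\}$, so $\alpha$ is identifiable at every lag. No single-door set exists at any lag, even after removing the bidirected edges.

**Example 2.** Add $I\to X$ to Example 1. Now R3 does not apply and the core is $\{W,X,Y\}$. The effect is identifiable at no lag.

**Example 3.** Take $X\to W\to M\to Y$, $X\to Y$ and $W\leftrightarrow Y$. No single-door set exists, because $X$ has the child $W\in D$. Rules R2 and R1 give the core $\{Y\}$, so $\alpha$ is identifiable. This remains true if every edge is optional.

**Example 4.** Take $X\to Y$, $Y\to Y$ and $Y\leftrightarrow Y$. The effect is identifiable if and only if $\gamma=0$.

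### A.3 Proofs

**Proof of Lemma 1.** Let $C_0$ be unchanged by all three rules, and let $C\supseteq C_0$. Applied to $C$, rules R1 and R2 keep $C_0$, since paths in $C_0$ are paths in $C$ and blocks of $C_0$ lie within blocks of $C$. If R3 deleted some $w\in C_0$ using $v\notin C$, then $w$ would be the only child of $v$ in $C_0$, and R3 would apply to $C_0$.

Thus any two terminal sets contain each other. There are fewer than $n$ deleting steps, and each can be found in time $O(n+m)$. □

**Proof of Lemma 2.** Since $A$ is invertible over $\mathcal R$, its rows are independent and $L(\mathcal V)=\mathcal R^n$. It suffices to show that, when a rule replaces $C$ by $C'$, the module $L(C')$ is determined by $L(C)$, $\Sigma$ and $\mathcal G$. Write $r=mA_{C\cdot}$ for an element of $L(C)$.

*Rule R1.* Let $E=C\setminus C'$. No edge goes from $E$ to $C'$, so $r_E=m_EA_{EE}$. By acyclicity, $\det A_{EE}(0)=1$. Hence $r_E=0$ if and only if $m_E=0$, and $L(C')=\{r\in L(C):r_E=0\}$.

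*Rule R3.* Here $r_v=-m_wB_{wv}$ with $B_{wv}\ne0$. Hence $L(C')=\{r\in L(C):r_v=0\}$.

*Rule R2.* Order $C$ so that the blocks are contiguous and topologically sorted. Then $A_{CC}(0)$ is block lower triangular in every compatible model.

Let the rows of $P$ form a basis of $L(C)$, so that $P=QA_{C\cdot}$ with $Q$ invertible over $\mathcal R$. After multiplying by a constant matrix, we may assume $P_{\cdot C}(0)=I$. Then $Q(0)=A_{CC}(0)^{-1}$ is block lower triangular. Factor
$$P\Sigma P^*=Q\Phi_{CC}Q^*=WW^*$$
with $W(0)$ lower triangular. The choice of $P$ and $W$ uses only $L(C)$, $\Sigma$ and $\mathcal G$.

No bidirected edge joins $C'$ to $C\setminus C'$. Factoring these two parts separately gives $\Phi_{CC}=HH^*$, where $H$ is invertible over $\mathcal R$, has no entry between the two parts, and has $H(0)$ lower triangular. By uniqueness, $QH=WU$ for a constant orthogonal $U$.

The matrix $U=W(0)^{-1}Q(0)H(0)$ is block lower triangular and orthogonal, so it is block diagonal. Since $C'$ is a union of blocks, $UH^{-1}$ has no entry between $C'$ and $C\setminus C'$. Therefore the rows indexed by $C'$ of
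$$W^{-1}P=UH^{-1}A_{C\cdot}$$
form a basis of $L(C')$. □

**Proof of Lemma 3.** We first show that $m$ is admissible if and only if $mA_{CC}$ is. Let $f$ be admissible and consider $(fB_{CC})_v=\sum_wf_wB_{wv}$.

- If $v\ne Y$, each nonzero term has order at least $\ell_{vw}+d(w)$, or at least $\ell_{vY}$ when $w=Y$. Both bounds are at least $d(v)$.
- If $v=Y$, each nonzero term has order at least the weight of some cycle through $Y$.

So $fB_{CC}$ is admissible. Since $B_{CC}(0)$ is nilpotent, $A_{CC}^{-1}=\sum_jB_{CC}^j$, with finitely many terms contributing to each Taylor coefficient. The equivalence follows.

Let $m$ be admissible and $r=mA_{C\cdot}$. If $w\notin S$ and $m_w(0)\ne0$, then $d(w)=0$. Such a $w$ receives no edge with $\ell=0$ from $S$, since it would then belong to $S$. Hence $r_S(0)=m_S(0)A_{SS}(0)$.

Let $a$ be row $Y$ of $A_{SS}(0)^{-1}$, extended by zero to $C$. It is admissible, and $a_Y=1$ by acyclicity. Thus $\mathcal F$ consists of the vectors $(a+f)A_{C\cdot}$ with $f\in\mathcal R^C$ such that
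$$f_S(0)=0\quad\text{and}\quad z^{d(w)}\mid f_w\ \text{ for all }w\in C.$$
In particular, it is nonempty.

Put $E=C\setminus D$. Then
$$r(z)V_t=(a_D+f_D)\xi_{D,t}+a_E\xi_{E,t}+f_E\xi_{E,t}.$$
These three terms are uncorrelated. Indeed, no bidirected edge joins $D$ to $E$. The second term combines the variables $\xi_{w,t}$ with $w\in S\setminus D$. Such vertices have no bidirected edge in $\mathcal G[C]$, and these variables are absent from the third term because $f_S(0)=0$.

Replacing $f_E$ by $0$ keeps $r$ in $\mathcal F$. So the variance of the third term tends to $0$ along a minimizing sequence. Since $\Phi$ is uniformly positive definite on the circle, Parseval's identity shows that every Taylor coefficient of $f_E$ tends to $0$.

We now split $[z^\gamma]r_X$ into three contributions.

- The contribution of $f_E$ is a fixed finite combination of its coefficients, so it tends to $0$.
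- The contribution of $f_D$ is $0$. Indeed $X\notin D$, and $f_wB_{wX}$ has order greater than $\gamma$ for $w\in D$ by (b).
- The contribution of $a$ is $-\alpha$. By (a), the identity part of $A$ adds nothing at order $\gamma$. By (b), every child $w\in S\setminus\{Y\}$ of $X$ has $\ell_{Xw}>\gamma$. Only $-a_Y[z^\gamma]B_{YX}$ remains. □

**Proof of Lemma 4.** By row operations, $\det A^g=(1+g\lambda z^k)\det A^0$, which has no zero in $|z|\le1$.

Let $(\varepsilon^v)_{v\in\mathcal V}$ be independent standard Gaussian white noises. We define $\xi^0$ and set $V=(A^0)^{-1}\xi^0$. Only component $Y$ of $\xi^g$ depends on $g$. For $w\notin C$, put $\xi^0_w=\varepsilon^w$.

If $C=\{Y\}$, put $\xi^0_Y=\varepsilon^Y$. The edge $Y\leftrightarrow Y$ is then present, so $\xi_Y^g=(1+g\lambda z^k)\varepsilon^Y$ is allowed.

Otherwise, choose a bidirected spanning tree of $C$. Let $\rho(w)$ be the neighbor of $w\in C^\circ$ towards $Y$, and fix $u_0$ with $\rho(u_0)=Y$. Set
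$$\xi^0_w=z^{-\tau(w)}\Big(\varepsilon^w-\sum_{\rho(u)=w}\varepsilon^u\Big)\quad(w\in C^\circ),\qquad \xi^0_Y=\sqrt{1-\lambda^2}\,\varepsilon^Y-\lambda z^{-k}\varepsilon^{u_0}.$$
The filter from $\varepsilon$ to $\xi^0$ is triangular, with diagonal entries that do not vanish on the circle. So $\xi^0$, and hence each $\xi^g$, has a positive definite spectrum.

The sum $\sum_{w\in C^\circ}z^{\tau(w)}\xi^0_w$ telescopes to $\sum_{\rho(u)=Y}\varepsilon^u$. Therefore
$$\xi^g_Y=\sqrt{1-\lambda^2}\,(1+g\lambda z^k)\varepsilon^Y+\big(g(1-\lambda^2)-\lambda z^{-k}\big)\varepsilon^{u_0}+g\sum_{\rho(u)=Y,\ u\ne u_0}\varepsilon^u.$$
Its only possible nonzero autocovariance at a positive lag is at lag $k$, where it equals
$$(1-\lambda^2)g\lambda-g\lambda(1-\lambda^2)=0.$$
Thus every component of $\xi^g$ is white. Two components share an $\varepsilon^u$ only if they are adjacent in the tree. All covariance lags are at most $\max(k,\max_w\tau(w))\le\gamma_{max}$. □

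**Proof of Lemma 5.** If $\mathcal G[C]$ had no bidirected edge, we would have $C=\{Y\}$ and $D=\emptyset$, so $C$ would isolate $\alpha$. Hence Lemma 4 applies, and $D=C$.

We choose $A^0=I-B$, $\tau$, $k$ and $\lambda$ so that, for all small $g\ne0$, the coefficients of $A^g$ respect $\mathcal G$ and $\gamma_{max}$ and have an acyclic instantaneous part. By (1), the direct effect is affine in $g$, with slope $-\Delta$, where
$$\Delta=[z^\gamma](\lambda z^kJ_X+R_X).$$
It then suffices to check that $\Delta\ne0$.

*Common choices.* Let $\eta>0$ be small. Let $n_v$ be the number of children of $v$ in $C^\circ$. Put $\sigma=1$ if $Y$ has a self-loop, and $\sigma=0$ otherwise. For each edge $v\to w$ with $w\notin C$, set $B_{wv}=\eta z$.

For each edge $v\to w$ with $w\in C^\circ$, choose a number $b_{wv}$ as follows. Take $b_{wv}=1$ if $v\in C$ or $v$ is a parent of $Y$. For any other $v$, require $\sum_wb_{wv}=0$, with all terms nonzero if $n_v\ge2$. If $n_v=1$, the single term is zero. This is allowed, because R3 does not apply and so the edge is optional.

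Each construction below uses a directed spanning tree of $C$ converging to $Y$, in which $\pi(v)$ denotes the successor of $v$. As $\eta\to0$, we have $\lambda\to0$, and the only coefficients of $B$ that do not tend to zero are those of tree edges. So $\det A^0\to1$ uniformly on the disk. We fix $\eta$ small enough for Lemma 4.

**Construction when $\mathcal G$ is plain.** Since $C$ does not isolate $\alpha$, at least one of the following holds:

- $X\in C$;
- $n_X>0$;
- $\gamma\ge1$ and $n_Y+\sigma>0$.

Choose the tree so that $\pi(v)=Y$ for every parent $v\in C^\circ$ of $Y$. Let $k=\max(\gamma,1)$.

Call the case "$X\in C$, $\gamma\ge1$ and $n_X=0$" *exceptional*. In that case, put $\tau(w)=\gamma$ if the tree path from $w$ contains $X$, and $\tau(w)=0$ otherwise. In all other cases put $\tau\equiv0$. Always, $\tau(v)=\tau(\pi(v))$ when $\pi(v)\neq Y$.

For a non-tree edge $v\to w$ with $w\in C^\circ$, including a self-loop, set
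$$B_{wv}=\begin{cases}\eta b_{wv}z^{\gamma-\tau(w)}&v\notin C,\\ \eta z^{k-\tau(w)}&v=Y,\\ \eta&v\in C^\circ,\ \tau(v)<\tau(w),\\ \eta z^k&v\in C^\circ,\ \tau(v)\ge\tau(w).\end{cases}$$
For $v\in C^\circ$ with $\pi(v)\ne Y$, set
$$B_{\pi(v)v}=1-\sum_{w\in C^\circ\setminus\{\pi(v)\}}z^{\tau(w)-\tau(v)}B_{wv}.$$
Each nonzero summand is $\eta$ or $\eta z^k$. For small $\eta$, this is therefore a nonzero polynomial of degree at most $k$.

These choices give $R_v=0$ for every $v\ne Y$ that is not a parent of $Y$. The other entries are
$$R_Y=-\eta n_Yz^k,\qquad R_v=\begin{cases}z^{\tau(v)}-\eta n_vz^k&v\in C^\circ,\ v\to Y,\\-\eta n_vz^\gamma&v\notin C,\ v\to Y.\end{cases}$$
For the first line of the brace, note that a parent of $Y$ with $\tau(v)>0$ must be $X$ in the exceptional case, where $n_X=0$. Finally, take
$$J=e_Y-\eta\sum_{v\notin C,\ v\to Y}e_v,\qquad\lambda=\eta(n_Y+\sigma).$$

*Compatibility.* We get $A^g_{YY}=1+g\eta\sigma z^k$. For small $g\ne0$, an off-diagonal entry $A^g_{Yv}$ is nonzero exactly when $v\to Y$. All degrees are at most $k\le\gamma_{max}$.

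*Acyclicity.* Every instantaneous edge goes forward in the following order:

1. the vertices outside $C$;
2. the vertices of $C^\circ$ with $\tau=0$, sorted along the tree;
3. $Y$;
4. the vertices with $\tau>0$, sorted along the tree.

*Slope.* If $X\in C$, then $J_X=0$. We get $\Delta=1$ when $\gamma=0$ or in the exceptional case, and $\Delta=-\eta n_X\ne0$ otherwise. If $X\notin C$, then $\Delta=-\eta(n_X+\lambda\mathbf 1_{\gamma\ge1})\ne0$.

**Construction when $\gamma_{max}\ge\gamma+n$.** Let $K=\gamma+n-1$, so that $K>\gamma$. At least one of the following cases holds, and we fix one:

- (i) $X\in C$;
- (ii) $X\notin C$, and some child $w_0\in C^\circ$ of $X$ has $\ell_{Xw_0}+d(w_0)\le\gamma$;
- (iii) $X\notin C$ and $\ell_{XY}+d(Y)\le\gamma$.

Take a tree of minimum-weight paths to $Y$ and let $j(v)=\ell_{v\pi(v)}$. In case (i), reset $\pi(X)=Y$ and $j(X)=\gamma$. Let $\tau(v)$ be the sum of $j$ along the tree path from $v$. Then $\tau\le\gamma+n-2<K$, and $\tau=d$ on $C^\circ$ in cases (ii) and (iii).

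For non-tree edges into $C^\circ$ and for tree edges with $\pi(v)\ne Y$, set respectively
$$B_{wv}=\eta b_{wv}z^{K-\tau(w)},\qquad B_{\pi(v)v}=z^{j(v)}-\eta(n_v-1)z^{K-\tau(\pi(v))}.$$
This gives:

- $R_v=z^{j(v)}-\eta n_vz^K$ if $v\in C^\circ$ and $\pi(v)=Y$;
- $R_v=-\eta n_vz^K$ if $v=Y$, or if $v\notin C$ is a parent of $Y$;
- $R_v=0$ otherwise.

Put $J_Y=1$, put $J_v=-\eta z$ for each parent $v\notin\{X,Y\}$ of $Y$, and put $J_v=0$ otherwise. Complete or modify these choices as follows.

- *Case (i).* Take $k=K$ and $\lambda=\eta(n_Y+\sigma)$. Then $A^g_{YY}=1+g\eta\sigma z^K$ and $\Delta=1$.
- *Case (ii).* Take the same $k$ and $\lambda$, and reset $B_{w_0X}=\eta z^{\gamma-\tau(w_0)}$. Then $A^g_{YY}$ is as in case (i), and $R_X=-\eta z^\gamma-\eta(n_X-1)z^K$. So $\Delta=-\eta$.
- *Case (iii).* Take $k=d(Y)$ and $\lambda=\eta$, and reset $J_X=-\eta z^{\gamma-k}$. Then $\Delta=-\eta^2$.
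  - If $\sigma=1$, then $k=1<K$, and $A^g_{YY}=1+g\eta(z-n_Yz^K)$ is nonconstant, as required.
  - If $\sigma=0$, choose a child $w_1\in C^\circ$ of $Y$ with $\ell_{Yw_1}+\tau(w_1)\le k$. Reset $B_{w_1Y}=\eta z^{k-\tau(w_1)}-\eta(n_Y-1)z^{K-\tau(w_1)}$, which is nonzero since $k<K$. Then $R_Y=-\eta z^k$ and $A^g_{YY}=1$, as required.

*Compatibility.* For small $g\ne0$, every certain edge has a nonzero polynomial and no absent edge appears. The minimal lags are respected, by the choice of $j$ and the inequalities defining the cases. All degrees are at most $K+1\le\gamma_{max}$.

*Acyclicity.* An instantaneous edge is of one of three kinds: a tree edge with $j=0$, an edge leaving $X$ when $X\notin C$, or $Y\to w_1$. In the second case, $X$ has no instantaneous parent. In the third, $\tau(w_1)=k\ge1$, so the tree path from $w_1$ to $Y$ contains a lagged edge. Hence there is no instantaneous cycle. □

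**Proof of Theorem 1.** Two compatible models with the same spectrum have the same $L(C)$ by Lemma 2. They therefore have the same set $\mathcal F$ and the same variance function on it. Lemma 3, applied to a common minimizing sequence, shows that they have the same $\alpha$.

The core is unchanged by R1 and R3, so Lemma 5 gives the converse in part 2. The noises it uses are those of Lemma 4, which are Gaussian and uncorrelated beyond lag $\gamma_{max}$. □

**Proof of Corollary 1.** Each block of the core is connected by edges that lie on cycles of weight $0$, and hence by bidirected edges. Since R2 does not change the core, the whole core is connected by bidirected edges, and Theorem 1 applies.

If $\mathcal G[C]$ has no bidirected edge, then $C=\{Y\}$ isolates $\alpha$. Otherwise $D=C$. For a plain graph, $d=0$ on $C^\circ$ and $d(Y)\in\{1,\infty\}$, which gives the three listed conditions. □

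**Proof of Corollary 2.** Independent copies of a static model form a compatible dynamic model, so sufficiency follows from Theorem 1 with $\gamma=0$.

For necessity, the blocks are singletons, so the core is connected by its bidirected edges. Use the plain construction of Lemma 5 with $\gamma=0$. Acyclicity gives $n_Y=\sigma=0$. Thus $\lambda=0$ and $\tau\equiv0$, and the noises of Lemma 4 are independent across time.

Now set $z=1$ in every coefficient. Identity (1) persists, so the resulting static models share one distribution. For small $\eta$ and $g\ne0$, their nonzero pattern is unchanged. Finally, $R_X(1)$ equals $1-\eta n_X$ if $X\in C$ and $-\eta n_X$ otherwise. It is nonzero when the stated condition fails. □

**Proof of Theorem 2.** Let $C=Ancestors(Y,\mathcal G)$, $x=X_{t-\gamma}$ and $S_t=\{w_t:w\in S\}$. Since $\mathcal G$ is plain, $C$ fails to isolate $\alpha$ exactly when one of the following holds:

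1. $\gamma=0$ and $X\in S$;
2. $X\in D$;
3. $X$ has a child in $(S\cup D)\setminus\{Y\}$;
4. $\gamma\ge1$, $Y\in D$, and $Y$ lies on a directed cycle.

*Sufficiency.* Suppose that none holds, and fix the FTCG of a compatible model. The set $N$ is closed under taking parents, and every child of $S_t$ in $N$ lies in $S_t$. So $Z$ contains no descendant of $Y_t$.

An active path from $x$ to $Y_t$ lies in $N$, and $x\notin S_t$. Before the path first meets $S_t$, its interior vertices belong to $Z$ and must be colliders. It enters $S_t$ through an arrowhead. Its initial segment therefore has the form
$$x\ast\!\!\to U^1\leftrightarrow\cdots\leftrightarrow U^q,\qquad U^q\in S_t,\quad q\ge1,\tag{2}$$
where $\ast\!\!\to$ denotes $\to$ or $\leftrightarrow$.

The first edge is directed because case 2 fails. Then $U^1$ is an instant of $Y$ because case 3 fails. If $U^1\ne Y_t$, then $\gamma\ge1$ and $Y\in D$, and $Y$ lies on a cycle by the definition of $N$. This is case 4. Hence the path is the direct edge.

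Now let $D=\emptyset$ and use the finite restriction of $Z$. An active path still lies in $N$, and it first enters $S_t$ by a directed edge. The tail of this edge has time at least $t-\gamma_{max}$ and is not a collider, so it must be $x$. The head is $Y_t$ because case 3 fails.

*Necessity.* Consider any shift-invariant acyclic graph whose edges are allowed by $\mathcal G$ and have lags at most $\gamma_{max}$. It is contained in the FTCG of a compatible model: add every directed edge of $\mathcal G$ at lag $1$, and take unit variances with small coefficients and covariances. Adding edges preserves descendants and active paths. We may therefore test a candidate set $Z$ against any such graph.

An instantaneous path from $Y$ to $w\in S$ shows that $w_t\notin Z$. So $Z\cap S_t=\emptyset$. In case 1, an instantaneous directed path from $Y_t$ to $x$ lies in $S_t$ and is active. From now on, assume $x\notin S_t$.

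Take an instantaneous spanning tree of $C$ converging to $Y$ and containing $X\to Y$, together with all allowed bidirected edges of lag at most $\gamma_{max}$. In each remaining case we obtain a walk of the form (2) that does not revisit $x$ and does not begin with $x\to Y_t$.

- In case 2, take a shortest bidirected walk of positive length from $X$ to $S$ in $\mathcal G[C]$, and place every vertex after the first at time $t$.
- In case 3 with $X\notin D$, add the edge $x\to w_t$ for the child $w$. Continue along a shortest, possibly trivial, bidirected path to $S$ at time $t$.
- In case 4, use $x\to Y_{t-\gamma}\leftrightarrow Y_t$ or $x\to Y_{t-\gamma}\leftrightarrow w_t\leftrightarrow Y_t$, where $w\in C$ is a bidirected neighbor of $Y$. Also add an edge of lag $\gamma$ from $Y$ to one of its children in $S$.

Each $U^i$ has a directed path to $Y_t$ along the tree, preceded by the added lagged edge if $U^i=Y_{t-\gamma}$. Follow this path to its first vertex in $Z\cup\{x,Y_t\}$, and say that $U^i$ has type $Z$, $x$ or $Y$ accordingly. The path from $U^q$ stays in $S_t$, so $U^q$ has type $Y$. Let $j$ be the first index of type $Y$.

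If some $i<j$ has type $x$, take the last such $i$. Then
$$x\leftarrow\cdots\leftarrow U^i\leftrightarrow\cdots\leftrightarrow U^j\to\cdots\to Y_t$$
is active. It does not need the edge added in case 3, and the graph without that edge is acyclic.

Otherwise $U^1,\dots,U^{j-1}$ all have type $Z$, and
$$x\ast\!\!\to U^1\leftrightarrow\cdots\leftrightarrow U^j\to\cdots\to Y_t$$
is active. If an instantaneous edge was added in case 3, remove the tree edges into $X$. This makes the graph acyclic, and none of the paths used here contains them.

In both situations the active walk avoids the edge $x\to Y_t$, so it yields an active non-direct path. Hence $Z$ is not a single-door set. □
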